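# Memory Limits of Recursive Identification with General Convex Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a recursive algorithm with $N^\mu$ bits of memory can reproduce the minimizer of a convex criterion built from $N$ observations of a linear stochastic system. The dimension $d$ is fixed. The data are i.i.d., with bounded regressors of bounded density and a smooth, positive, light-tailed noise density. The loss is convex with a unique minimum and is regular outside a bounded interval. Let $s\ge1/2$ be the local Sobolev exponent of its derivative. For $s\le1$ and $\mu<1/2$, the optimal error exponent is $(1+s)/2+s\mu/d$. For $1<s<\infty$, it tends to $1$ as $\mu\to0$, however large $s$ is. Thus the accuracy $1/N$ can be improved by a fixed power of $N$ with arbitrarily small polynomial memory if and only if the loss is infinitely differentiable, and then every power is attainable. For $\mu<1/2$ we obtain the exact exponents of the $L_l$, Huber, Log-cosh and Quantile losses. We also construct losses with any prescribed number of continuous derivatives for which a sufficiently high polynomial accuracy requires $N^{1-o(1)}$ bits.

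## I. Introduction

A basic task in system identification is to estimate $\theta^*\in\mathbb R^d$ in

$$y_{k+1}=\theta^{*T}x_k+w_{k+1},\qquad k\ge1, \tag{1}$$

from the regressors $x_k$ and the outputs $y_{k+1}$. Given a convex loss $\Phi$, the offline estimate is

$$\widehat\theta_N\in\arg\min_\theta\sum_{k=1}^N\Phi(y_{k+1}-\theta^Tx_k). \tag{2}$$

For the quadratic loss, recursive least squares computes (2) from a fixed number of registers [2]. Ding, Zhao and Chen [1] consider general convex losses, including the $L_l$, Huber, Log-cosh and Quantile functions, and propose stochastic approximation recursions as an online way of solving (2). Their convergence theorems say that both the recursion and (2) tend to $\theta^*$, so the difference between the two tends to zero. We ask how small this difference can be made by *any* recursion of limited memory.

One line of earlier work compares (2) with its linearization at $\theta^*$. Up to logarithmic factors, the remainder has order $N^{-3/4}$ for sample quantiles [3]. For $L_l$ losses its behavior changes at $l=3/2$ [4], [5]. These results concern one particular approximation and do not exclude better ones. A one-pass estimator with the same asymptotic efficiency as quantile regression is given in [6].

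A second line concerns the median of a randomly ordered stream. For comparison-based algorithms, storing about $\sqrt N$ elements is necessary and sufficient to find it exactly [7]. With small memory, the optimal rank error is $N^{1/3+o(1)}$ [8], [9]. These results concern a single loss and a scalar parameter, and they assume no smoothness of the data distribution.

The closest multivariate result is due to Li, Lin and Woodruff [10]. They show that approximating all values of an $L_l$ criterion to relative error $\varepsilon$ takes $\Omega(\varepsilon^{-2d/(d+2l+1)})$ bits when $l$ is not an even integer. For integer $l$ they match this bound up to logarithms. Their lower bound uses worst-case data and arbitrary queries, whereas in (2) the data are typical and only the minimizer is requested. The memory bounds in [11], [12] concern least squares in growing dimension.

Under assumptions A1)–A3) below, which are special cases of those in [1], we obtain the following results.

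- First, we prove a lower bound for every recursive algorithm and every loss that is not infinitely differentiable. When $s>1$, the obstruction comes from the *early* observations, which must be compressed before $\theta^*$ is known accurately.
- Second, we give an algorithm with a corresponding upper bound. Together the two bounds determine the small-memory exponent of every loss in the class. It lies in $[3/4,1]$ or is infinite.
- Third, for $\mu<1/2$ we determine the trade-off for all the losses listed in [1]. We also construct losses for which the memory threshold for arbitrary polynomial accuracy is $N^{(1+\alpha)/2}$, where $\alpha\in(0,1]$ is the dimension of the set on which the loss fails to be smooth.

Section II gives the model and the lower bound, and Section III gives the algorithm. Section IV contains the examples, and Section V concludes. The longer proofs are in the Appendix.

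*Notation:* $B(R)$ is the closed Euclidean ball of radius $R$ about the origin. The symbol $|\cdot|$ also denotes cardinality or Lebesgue measure, and $x^{(1)}$ is the first coordinate of a vector $x$. Positive constants $c,C$ do not depend on $N$ or $\theta^*$, and $\widetilde O$ hides powers of $\log N$. The Fourier transform is $\mathcal F$, and $H^t$ is the $L^2$ Sobolev space of order $t$ on $\mathbb R$. A generic regressor and noise pair is written $(x,w)$, and $\operatorname{sgn}0=1$.

## II. Convex Criteria and the Lower Bound

Let $\varphi$ be the right derivative of $\Phi$. The following assumptions are in force throughout.

- **A1)** $\Phi$ is nonnegative and convex, with $\Phi(t)>\Phi(0)$ for $t\ne0$. Moreover $\varphi=\varphi_0+\varphi_1$, where $\varphi_0$ has compact support, $\varphi_1\in C^\infty$, and $\varphi_1$ and each of its derivatives grow at most polynomially.
- **A2)** The $x_k$ are i.i.d., with $\mathbb Ex_k=0$ and $\|x_k\|_1\le b$ for some $b\ge1$. Their density is bounded and is positive near the origin.
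- **A3)** The $w_k$ are i.i.d. and independent of the sequence $\{x_k\}$. Their density $f$ is even, positive and $C^\infty$. The function $f$ and each of its derivatives decay at least exponentially, and $\int f'^2/f<\infty$.

Gaussian noise satisfies A3). Define the *smoothness* of the loss by

$$s=\sup\{t:\varphi_0\in H^t\}.$$

This number does not depend on the decomposition in A1). Since $\varphi_0$ has bounded variation, $|\mathcal F\varphi_0(\omega)|\le C/|\omega|$, and hence $s\ge1/2$. By Sobolev embedding, $s=\infty$ if and only if $\Phi\in C^\infty$.

**Definition 1.** A *recursive algorithm with $m$ bits* starts from a fixed state $\xi_0$ and computes

$$\xi_k=G_k(\xi_{k-1},x_k,y_{k+1},U)\in\{0,1\}^m,\qquad T_N=G(\xi_N,U).$$

Here $U$ is a random seed independent of the data. The maps are arbitrary Borel functions. They may depend on $N$, on $\Phi$, and on the laws of $x$ and $w$, but not on $\theta^*$.

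Fix a measurable choice of minimizer in (2). An exponent $a$ is *attainable with memory exponent* $\mu\in(0,1)$ if there are algorithms with $\lfloor N^\mu\rfloor$ bits such that

$$\sup_{\|\theta^*\|\le1}\mathbb P_{\theta^*}\{\|T_N-\widehat\theta_N\|>N^{-a}\}\longrightarrow0. \tag{3}$$

Let $a^*(\mu)$ be the supremum of the attainable exponents.

**Remark 1.** The recursions in [1] keep one parameter vector and one counter. When these are stored with polylogarithmically many digits, Definition 1 applies for every $\mu>0$ and all large $N$. The same is true of averaged and Newton-type variants.

We need a measure of how the roughness of the loss is distributed. For an integer $r\ge1$, put

$$o_\delta(t)=\inf_{\deg P<r}\ \sup_{|u|\le\delta}|\varphi_0(t+u)-P(u)|,$$

where $P$ ranges over polynomials. Increasing $r$ can only decrease $o_\delta$. For $s<\infty$ and $0\le\alpha\le1$, consider the following condition.

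- **B($\alpha$)** There is an $r$ such that, for every $s'<s$ and some $C=C(s')$,
$$\int_Jo_\delta(t)^2\,dt\le C\delta^{2s'}|J|^\alpha$$
for all $\delta\in(0,1]$ and all intervals $J$ with $|J|\ge\delta$.

By Lemma A1, **B(0) holds for every loss with $s<\infty$**. Larger values of $\alpha$ mean that the roughness is more evenly spread. Set

$$a_\alpha(\mu)=\begin{cases}\dfrac{1+s}2+\dfrac{s\mu}d,& 1/2\le s\le1,\\[2ex] 1+\dfrac{(s-1)\mu}{1+\alpha}+\dfrac{s\mu}d,&1<s<\infty.\end{cases} \tag{4}$$

**Theorem 1.** *Assume A1)–A3), $s<\infty$, and B($\alpha$). Let $0<\mu<(1+\alpha)/2$. If $\mu\ge1/2$, assume also that $\varphi$ is locally Lipschitz. Then $a^*(\mu)\le a_\alpha(\mu)$.*

For a set $I$ of time indices, define the criterion and its score by

$$L_I(\theta)=\sum_{k\in I}\Phi(y_{k+1}-\theta^Tx_k),\qquad S_I(\theta)=\sum_{k\in I}x_k\varphi(y_{k+1}-\theta^Tx_k).$$

Then $S_I(\theta)\in-\partial L_I(\theta)$. Call an exponent $a>1/2$ *admissible* if $a<s+1/2$ or if $\varphi$ is locally Lipschitz. Note that $a_\alpha(\mu)<s+1/2$ when $\mu<1/2$.

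The proof has two steps.

- An algorithm that finds the minimizer must remember the score of its past data at most points near $\theta^*$.
- That score cannot be compressed beyond a certain accuracy.

In the next two lemmas, $\theta^*=0$, $0<\nu<1$, $n=\lceil N^\nu\rceil$, $A=\{1,\dots,n\}$, and $R=n^{-1/2}$. The point $\Theta$ is uniform on $B(2R)$ and independent of everything else.

**Lemma 1.** *Suppose that a sequence of algorithms satisfies (3) with an admissible $a$. Then there is a random function $\widehat S$, determined by $\xi_n$, $U$, and the observations after time $n$, such that*

$$\widehat S(\Theta)-S_A^{(1)}(\Theta)=O_{\mathbb P}(N^{1-a}).$$

*Proof.* See Appendix B. ∎

**Lemma 2.** *Assume $s<\infty$ and B($\alpha$), and let*

$$\mu<\frac{(1+\alpha)\nu}2,\qquad \kappa>\frac\nu2+\frac\mu d,\qquad (1-\alpha)\kappa<\nu. \tag{5}$$

*Let $W$ be independent of the first $n$ observations. Let $\widehat S$ be determined by $W$ and by $\lfloor N^\mu\rfloor$ bits that depend arbitrarily on $W$ and those observations. If $\eta<\nu/2-\kappa s$, then $\widehat S(\Theta)-S_A^{(1)}(\Theta)$ is not $O_{\mathbb P}(N^\eta)$.*

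*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Suppose that some $a>a_\alpha(\mu)$ is attainable. After decreasing $a$, we may assume that it is admissible. By (4),

$$a_\alpha(\mu)=\inf_{2\mu/(1+\alpha)<\nu<1}\Big\{1-\frac\nu2+s\Big(\frac\nu2+\frac\mu d\Big)\Big\}.$$

Choose $\nu$ in this range so that the expression in braces is less than $a$. We have

$$(1-\alpha)\Big(\frac\nu2+\frac\mu d\Big)\le\frac{(1-\alpha)\nu}2+\mu<\nu.$$

Hence any $\kappa$ slightly larger than $\nu/2+\mu/d$ satisfies both (5) and $1-a<\nu/2-\kappa s$. Lemmas 1 and 2 now contradict each other. ∎

**Remark 2.** The proof restricts the memory only at the single time $n$. For $s<1$, the relevant $\nu$ is close to $1$. For $s>1$, it is close to $2\mu/(1+\alpha)$. In that case the decisive information is lost near the beginning of the experiment, and unlimited memory afterwards does not help.

## III. Recursive Identification Algorithm

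The upper bound uses a condition which says that the roughness is confined to a small set.

- **C($\alpha$)** There is a compact set $K$, possibly empty, with $|\{t:\operatorname{dist}(t,K)\le u\}|\le Cu^{1-\alpha}$ for $0<u\le1$. Outside $K$, the function $\varphi_0$ is $C^\infty$, and for every $j\ge1$ its $j$th derivative is bounded by $C_j\min\{1,\operatorname{dist}(t,K)\}^{-j}$.

**C(1) holds for every loss**: take for $K$ an interval containing the support of $\varphi_0$. If $s=\infty$, we take $K=\emptyset$ instead.

The algorithm has parameters $m$, $r$, and $a$. Put $\tau=N^{1-a}$ and $g_k(\theta)=x_k\varphi(y_{k+1}-\theta^Tx_k)$. On a given cube, let $\Pi$ be the coordinatewise $L^2$ projection onto polynomials of degree less than $r$.

**Algorithm 1: Recursive approximation of the score**

1. Store the first $m$ observations. Throughout the run, update the sums $\sum x_kx_k^T$ and $\sum x_ky_{k+1}$.
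2. For $n=m,2m,4m,\ldots$ with $n<N$, process the batch $n<k\le\min\{2n,N\}$ by step 3. Let $Q_n$ be the cube of half-side $R_n=3n^{-1/2}\log N$ centered at the least squares estimate from the first $n$ observations. Divide it into $\lceil m^{1/d}\rceil^d$ equal cubic cells of side $\delta_n$, and give each cell the zero polynomial. Call the batch *early* if $n^{(1+\alpha)/2}\le m$ or $K=\emptyset$.
3. If the batch is early and the residual of observation $k$ at the center of $Q_n$ is within $2bR_n$ of $K$, store one copy of the observation, shared by all the cells. Otherwise treat each cell separately. If $\|g_k-\Pi g_k\|\le\tau$ throughout the cell, add $\Pi g_k$ to its polynomial. If not, store the observation for that cell.
4. For $\theta\in\bigcap_nQ_n$, consider the cells containing $\theta$, one from each batch. Let $\widetilde S(\theta)$ be the sum of their polynomials at $\theta$, of the $g_k(\theta)$ stored for them, and of the $g_k(\theta)$ from step 1. Output a point of $N^{-a}\mathbb Z^d\cap\bigcap_nQ_n$ that minimizes $\|\widetilde S\|$.

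Numbers are stored with $O(\log N)$ bits. If the memory overflows or a step is undefined, the output is $0$.

**Remark 3.** Retaining the observations close to a kink, as in step 3, is an idea from [7] and [13]. The separate test in each cell lets the algorithm handle losses whose singularities are not isolated.

**Theorem 2.** *Assume A1)–A3) and C($\alpha$), and let $0<\mu<1$. If $\mu\ge1/2$, assume also that $\varphi$ is locally Lipschitz. If $s=\infty$ or $\mu>(1+\alpha)/2$, then $a^*(\mu)=\infty$. Otherwise $a^*(\mu)\ge a_\alpha(\mu)$.*

*Proof.* See Appendix D. ∎

The next result needs no structural condition on the loss beyond A1).

**Theorem 3.** *Assume A1)–A3) and let $0<\mu<1/2$.*

1. *If $s\le1$, then $a^*(\mu)=(1+s)/2+s\mu/d$.*
2. *If $1<s<\infty$, then*
$$1+\frac{(s-1)\mu}2+\frac{s\mu}d\le a^*(\mu)\le1+(s-1)\mu+\frac{s\mu}d. \tag{6}$$
3. *If $\Phi\in C^\infty$, then $a^*(\mu)=\infty$.*

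*Consequently,*

$$\lim_{\mu\downarrow0}a^*(\mu)=\begin{cases}\min\{(1+s)/2,\,1\},&\Phi\notin C^\infty,\\ \infty,&\Phi\in C^\infty.\end{cases}$$

*Proof.* Apply Theorem 2 with C(1) and, when $s<\infty$, Theorem 1 with B(0). ∎

## IV. Examples

*Example 1)* Consider the losses in [1].

If $l\ge1$ is not an even integer, a smooth localization of $|t|^{l-1}\operatorname{sgn}t$ at the origin has Fourier transform of exact order $|\omega|^{-l}$. Thus $L_l$ has $s=l-1/2$. For the Quantile loss, $\varphi$ has a jump, so $s=1/2$. For the Huber loss, $\varphi$ is continuous and $\varphi'$ has two jumps, so $s=3/2$.

All these losses satisfy C(0) with a finite set $K$, so Theorems 1 and 2 match. The remaining losses in [1] are $C^\infty$. This gives Table I.

**Table I. Optimal exponents under A2)–A3), for $0<\mu<1/2$**

| Loss | $a^*(\mu)$ |
|---|---|
| $L_1$, Quantile | $\frac34+\frac{\mu}{2d}$ |
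| $L_l$, $1<l\le\frac32$ | $\frac{2l+1}4+(l-\frac12)\frac\mu d$ |
| $L_l$, $l>\frac32$ not an even integer | $1+(l-\frac32)\mu+(l-\frac12)\frac\mu d$ |
| Huber | $1+\frac\mu2+\frac{3\mu}{2d}$ |
| $L_2,L_4,\ldots$, Log-cosh | $\infty$ |

For the Huber loss and for $L_l$ with $l>2$, Theorem 2 also gives $a^*(\mu)=\infty$ when $\mu>1/2$.

*Example 2)* The threshold $\sqrt N$ is not universal. The following losses are small perturbations of the quadratic loss.

**Proposition 1.** *For every $\alpha\in(0,1]$ and $\beta>1$, there is a strongly convex loss satisfying A1), B($\alpha$), and C($\alpha$), with $s=\beta+(1-\alpha)/2$ and $\varphi\in C^j$ for every integer $j<\beta$. Under A2)–A3), this loss has*

$$a^*(\mu)=a_\alpha(\mu)\quad\text{for }0<\mu<\frac{1+\alpha}2,\qquad a^*(\mu)=\infty\quad\text{for }\frac{1+\alpha}2<\mu<1.$$

*Proof.* See Appendix E. ∎

For $\alpha=1$, the exponent $(1+s)/2+s/d$ is not attainable with any $\mu<1$. At that accuracy, no recursion saves a power of $N$ over storing all the data. These losses attain the left bound in (6), while the losses of Example 1 with $1<s<\infty$ attain the right bound.

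## V. Concluding Remarks

Under A1)–A3), a recursion with arbitrarily small polynomial memory can reproduce the minimizer of a convex criterion to every polynomial accuracy exactly when the loss is infinitely differentiable. For all other losses, the limiting exponent is at most one. For instance, the Huber and Log-cosh losses have similar shapes but fall on opposite sides of this division.

The lower bounds limit any improvement of [1], since its data class contains ours. The upper bounds are proved only for the i.i.d. model above, and they concern memory rather than running time. We have not determined subpolynomial factors, the exact value in (6) for an arbitrary loss, or the range $\mu\ge1/2$ when $\varphi$ is not locally Lipschitz.

## Appendix A. Technical Lemmas

**Lemma A1.** *If $s'<\min\{s,r\}$, then $\int_{\mathbb R}o_\delta^2\le C\delta^{2s'}$ for $0<\delta\le1$.*

*Proof.* The value $o_\delta(t)$ is at most the variation of $\varphi_0$ on $[t-\delta,t+\delta]$. This variation is bounded and has integral $O(\delta)$, which settles the case $s'\le1/2$.

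Let $s'>1/2$. Write $\varphi_0=\sum_{j\ge0}h_j$ by restricting its Fourier transform to $|\omega|\le1$ for $j=0$ and to $2^{j-1}<|\omega|\le2^j$ for $j\ge1$. The series converges uniformly, and the $i$th derivative of $h_j$ has $L^2$ norm at most $C2^{j(i-s')}$. For smooth $h$, the fundamental theorem of calculus gives

$$\int\sup_{|u|\le\delta}h(t+u)^2\,dt\le\|h\|_2^2+4\delta\|h\|_2\|h'\|_2.$$

If $2^j\delta>1$, approximate $h_j$ by zero. Its contribution to $\|o_\delta\|_2$ is at most $C(2^j\delta)^{1/2}2^{-js'}$. If $2^j\delta\le1$, approximate $h_j$ by its Taylor polynomial and apply the displayed inequality to its $r$th derivative. The contribution is at most $C(2^j\delta)^r2^{-js'}$. Both geometric sums are $O(\delta^{s'})$. ∎

Put $M(u)=\mathbb E\varphi(w-u)$ and $F(\theta)=\mathbb E[xM(x^T\theta)]$. By A1)–A3), both functions are $C^\infty$, $F(0)=0$, and

$$H:=-F'(0)=\Big(\int f\,d\varphi\Big)\mathbb E xx^T$$

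is positive definite. Let $\lambda$ be its least eigenvalue.

**Lemma A2.** *Let $\theta^*=0$, let $a$ be admissible, and put $\rho=N^{-a}$. For every $\varepsilon>0$ there is an $r_0>0$ with the following property. For any deterministic $I\subset\{1,\dots,N\}$, with probability tending to one,*

$$\big\|g-g'+|I|H(\theta-\theta')\big\|\le\varepsilon N(\|\theta-\theta'\|+\rho)$$

*for all $\theta,\theta'\in B(r_0)$, $g\in-\partial L_I(\theta)$, and $g'\in-\partial L_I(\theta')$.*

*Proof.* We first find $\gamma\in[0,1]$ with $a(1-\gamma)<1$ and $|\varphi_0(t)-\varphi_0(t')|\le C|t-t'|^\gamma$. If $\varphi$ is locally Lipschitz, take $\gamma=1$. If $a<1$, take $\gamma=0$. In the remaining case $s\le3/2$, and Sobolev embedding allows any $\gamma\in(a-1,s-1/2)$. Then $a(1-\gamma)<1-\gamma^2\le1$.

We may truncate all summands to the events $|w|\le C\log N$. For large $C$, this leaves the sums unchanged with probability tending to one and changes their means by $o(\rho)$.

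For bounded $u,u'$, monotonicity of $\varphi$ gives

$$\mathbb E|\varphi(w-u)-\varphi(w-u')|=|M(u)-M(u')|\le C|u-u'|. \tag{7}$$

After truncation, the variable inside the expectation is $\widetilde O(|u-u'|^\gamma)$. Its second moment is therefore $\widetilde O(|u-u'|^{1+\gamma})$.

Take a net of $B(1)$ with mesh $\rho'=\rho/\log N$ and polynomially many points. Consider two net points at distance $\Delta$. By Bernstein's inequality, the increment of $S_I$ between them is within $N(\Delta+\rho)/\log N$ of its mean, except with probability

$$C\exp\{-N\rho^{1-\gamma}/(\log N)^C\}.$$

This is smaller than every power of $N^{-1}$.

If $\theta$ is within $\rho'$ of a net point $\theta_0$, then every $g\in-\partial L_I(\theta)$ satisfies

$$\|g-S_I(\theta_0)\|\le b\sum_{k\in I}\big[\varphi(w_{k+1}-x_k^T\theta_0+2b\rho')-\varphi(w_{k+1}-x_k^T\theta_0-2b\rho')\big].$$

By (7) and the same Bernstein bound, the right side is $O(N\rho')$ simultaneously for all net points. Hence, with probability tending to one,

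$$\big\|g-g'-|I|(F(\theta)-F(\theta'))\big\|\le CN(\|\theta-\theta'\|+\rho)/\log N$$

throughout $B(1)$. Choose $r_0\le1$ so that $\|F'+H\|\le\varepsilon/2$ on $B(r_0)$. ∎

**Lemma A3.** *Let $\rho=o(1)$, and let $L$ be a finite convex function on $\mathbb R^d$ whose negative subgradients on $B(r_0)$ satisfy*

$$\|g-g'+NH(\theta-\theta')\|\le\tfrac\lambda2N(\|\theta-\theta'\|+\rho).$$

*Suppose that some $g_0\in-\partial L(0)$ has norm $o(N)$. Then for large $N$, minimizers exist, and each minimizer $\widehat\theta$ has norm at most $C(\|g_0\|/N+\rho)$. Moreover, for $\theta\in B(r_0)$ and $g\in-\partial L(\theta)$,*

$$\|g\|\le CN(\|\theta-\widehat\theta\|+\rho),\qquad\|\theta-\widehat\theta\|\le C(\|g\|/N+\rho). \tag{8}$$

*Proof.* Taking $\theta'=0$ gives $g^T\theta\le\|\theta\|(\|g_0\|-\frac\lambda2N\|\theta\|+\frac\lambda2N\rho)$. This is negative on the sphere of radius $2\|g_0\|/(\lambda N)+2\rho$, so convexity places all minimizers inside that sphere. Taking $\theta'=\widehat\theta$ and $g'=0$ gives (8). ∎

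The proof of the next lemma uses the eigenvalue splitting familiar from local Rademacher bounds for kernel classes [15].

**Lemma A4.** *Let $X_1,\dots,X_n$ be bounded i.i.d. elements of a separable Hilbert space. Let $\mathcal H$ be a fixed set of at most $2^m$ unit vectors, where $m\ge1$ is an integer. Then*

$$\mathbb E\max_{h\in\mathcal H}\Big\langle h,\sum_k(X_k-\mathbb EX_k)\Big\rangle\le5\Big[m\big(n\mathbb E\|X_1\|^4+n^2\mathbb E\langle X_1,X_2\rangle^2\big)\Big]^{1/4}.$$

*Proof.* By symmetrization, the left side is at most $2\mathbb E\max_h\langle h,Z\rangle$, where $Z=\sum_k\epsilon_kX_k$ and the $\epsilon_k$ are independent random signs.

Condition on the $X_k$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_kX_k\otimes X_k$, and put

$$\Lambda^2=\sum_j\lambda_j^2=\sum_{j,k}\langle X_j,X_k\rangle^2.$$

Let $P$ project onto the first $m$ eigenvectors. Then

$$\mathbb E_\epsilon\|PZ\|\le(\lambda_1+\dots+\lambda_m)^{1/2}\le(\sqrt m\,\Lambda)^{1/2}.$$

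Each $\langle h,Z-PZ\rangle$ is sub-Gaussian with variance parameter at most $\lambda_{m+1}\le\Lambda/\sqrt m$. Their expected maximum is therefore at most $(2\log2\cdot\sqrt m\,\Lambda)^{1/2}$. Add the two bounds and apply Jensen's inequality. ∎

We also use the following standard fact. Let $P_v$ be the law of one observation when $\theta^*=v$. Under A2)–A3), this family is differentiable in quadratic mean. Hence $P_0^n$ and $P_{v_n}^n$ are mutually contiguous whenever $v_n=O(n^{-1/2})$ [14, Lemma 7.6, Theorem 7.2, Example 6.5]. Contiguity is preserved when both measures are multiplied by the same probability measure.

## Appendix B. Proof of Lemma 1

Put $\rho=N^{-a}$ and $A'=\{n+1,\dots,N\}$. Let $V=B(C_0R)$, where the constant $C_0$ is fixed in Step 2.

*Step 1) Run the algorithm on shifted future data.* For $v\in V$, replace $y_{k+1}$ by $y_{k+1}+v^Tx_k$ for all $k\in A'$. Let $T(v)$ be the resulting output. The function $T(\cdot)$ is determined by $\xi_n$, $U$, and the observations in $A'$. Let $\widehat\theta(v)$ be the corresponding offline estimate, which minimizes

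$$L^v(\theta)=L_A(\theta)+L_{A'}(\theta-v).$$

The modified data have law $P_0^n\otimes P_v^{N-n}$. For any sequence of points $v\in V$, this law is contiguous to $P_v^N$. Therefore (3) implies

$$\sup_{v\in V}\mathbb P\{\|T(v)-\widehat\theta(v)\|>\rho\}\to0.$$

Thus the set $\mathcal B=\{v\in V:\|T(v)-\widehat\theta(v)\|>\rho\}$ satisfies

$$\mathbb E|\mathcal B|=o(R^d). \tag{9}$$

*Step 2) Steer the minimizer to a prescribed point.* Work on the event that Lemma A2 holds for $A$ and $A'$ with $\varepsilon=\lambda/4$, and that $\|S_A(0)\|+\|S_{A'}(0)\|\le NR$. Its probability tends to one, since the two scores are $O_{\mathbb P}(\sqrt N)$ and $\sqrt N=o(NR)$.

Fix $\theta\in B(2R)$. Then $\|S_A(\theta)\|\le CNR$. Since $n=o(N)$, Lemma A3 applies to

$$t\mapsto L_{A'}(t)-t^TS_A(\theta).$$

It gives a minimizer $u$ with $\|u\|\le CR$, and

$$\|S_A(\theta)+S_{A'}(t)\|\le CN\rho\quad\text{whenever }\|t-u\|\le\rho. \tag{10}$$

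The constants so far do not depend on $C_0$, and $\rho\le R$. Choose $C_0$ so that all the points $v=\theta-t$ arising in (10) lie in $V$.

Lemma A3 also applies on $B(r_0/2)$ to every $L^v$ with $v\in V$. The vector $S_A(\theta)+S_{A'}(\theta-v)$ is a negative subgradient of $L^v$ at $\theta$. By (8) and (10), there are constants $C_1,c_1$ such that the set

$$I(\theta)=\{v\in V:\|\widehat\theta(v)-\theta\|\le C_1\rho\}$$

has volume at least $c_1\rho^d$.

*Step 3) Recover the score.* Define

$$J(\theta)=\{v\in V:\|T(v)-\theta\|\le(C_1+1)\rho\}.$$

Let $\widehat S(\theta)$ be the lower median of $-S_{A'}^{(1)}(\theta-v)$ for $v$ uniform on $J(\theta)$. Set it to $0$ if $|J(\theta)|=0$. This definition uses only the permitted information.

We have $I(\theta)\setminus\mathcal B\subset J(\theta)$. For $v\in J(\theta)\setminus\mathcal B$, the point $\theta$ is within $(C_1+2)\rho$ of $\widehat\theta(v)$, so (8) gives

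$$\|S_A(\theta)+S_{A'}(\theta-v)\|\le CN\rho. \tag{11}$$

A fixed $v$ belongs to $I(\theta)\cup J(\theta)$ only when $\theta$ lies in one of two balls of radius $O(\rho)$. By Fubini's theorem and (9),

$$\mathbb E\big|(I(\Theta)\cup J(\Theta))\cap\mathcal B\big|\le C(\rho/R)^d\,\mathbb E|\mathcal B|=o(\rho^d).$$

With probability tending to one, this intersection therefore has volume less than $c_1\rho^d/3$. Then $|J(\Theta)\setminus\mathcal B|\ge2c_1\rho^d/3$, so (11) holds on more than half of $J(\Theta)$. The median is consequently within $CN\rho$ of $S_A^{(1)}(\Theta)$. ∎

## Appendix C. Proof of Lemma 2

Suppose that the error is $O_{\mathbb P}(N^\eta)$. We apply a finite difference to the score and show that the resulting random function cannot be predicted from the available bits.

*Step 1) Choose the scale.* Fix an integer $r>s+d$ for which B($\alpha$) holds. Define

$$\psi_x(t)=x^{(1)}\sum_{j=0}^r(-1)^j\binom rj\varphi_0(t-j\delta x^{(1)}),\qquad\Omega^2=\mathbb E\|\psi_x\|_2^2.$$

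The function $u\mapsto\mathbb E[(x^{(1)})^2|1-e^{iux^{(1)}}|^{2r}]$ is continuous and is positive for $u\ne0$. By the Riemann–Lebesgue lemma, it has a positive limit at infinity. Plancherel's theorem thus gives

$$\Omega^2\ge c\int_{|\omega|\ge1/\delta}|\mathcal F\varphi_0(\omega)|^2d\omega.$$

If this integral were $O(\delta^{2t})$ for some $t>s$, then $\varphi_0$ would lie in $H^{t'}$ for every $t'<t$, contrary to the definition of $s$. Hence $\Omega\ge\delta^{s+o(1)}$ along a sequence $\delta\to0$.

We work along this sequence with $N=\lceil\delta^{-1/\kappa}\rceil$, and put $\sigma=\sqrt n\,\Omega$. Then

$$N^\eta=o(\sigma),\qquad\delta^r=o(\Omega),\qquad\delta=o(R). \tag{12}$$

For $0<s'<s$, put $\Gamma=\delta^{2s'}/\Omega^2$, so that $\Gamma\le N^{2\kappa(s-s')+o(1)}$. By (5), we can fix $s'$ so close to $s$ that

$$\Gamma\delta^{\alpha-1}/n\to0,\qquad N^\mu\Gamma n^{-(1+\alpha)/2}\to0,\qquad N^\mu\Gamma(\delta/R)^d\to0. \tag{13}$$

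For $\theta\in Q:=B(R)$, let

$$X_k(\theta)=\psi_{x_k}(w_{k+1}-x_k^T\theta),\qquad D(\theta)=\sum_{k=1}^n\big(X_k(\theta)-\mathbb EX_k(\theta)\big).$$

We regard these functions as elements of $L^2(Q)$ with normalized Lebesgue measure.

*Step 2) The function $D$ has size $\sigma$.* On bounded sets, $f$ lies between two positive constants. Since $\varphi_0$ has compact support, it follows that $\mathbb EX_1(\theta)^2\asymp\Omega^2$. The mean $\mathbb EX_1(\theta)$ is an $r$th difference of a smooth function, so it is $O(\delta^r)$. By (12), $\mathbb ED(\theta)^2\asymp\sigma^2$, uniformly on $Q$.

An $r$th difference annihilates polynomials of degree less than $r$. Therefore

$$|\psi_x(t)|\le C|x^{(1)}|\,o_{rb\delta}(t). \tag{14}$$

Also $o_u(t)\le o_{2u}(t')$ whenever $|t-t'|\le u$. Averaging over $t'$ and using B($\alpha$) gives $\sup_to_u(t)^2\le Cu^{2s'+\alpha-1}$.

By (13) and (14), $X_1(\theta)^2$ is thus uniformly $o(\sigma^2)$. Expanding the fourth moment gives $\mathbb ED(\theta)^4\le C\sigma^4$. Hölder's inequality now yields

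$$\mathbb E|D(\theta)|\ge\frac{(\mathbb ED(\theta)^2)^{3/2}}{(\mathbb ED(\theta)^4)^{1/2}}\ge c\sigma. \tag{15}$$

*Step 3) No small family of functions correlates with $D$.* For $\theta$ uniform on $Q$, the variable $x^T\theta$ is supported in $[-bR,bR]$ and has density at most $C/(\|x\|R)$. By (14) and B($\alpha$), $\|X_1\|^2\le C\delta^{2s'}R^{\alpha-1}$. Since $\mathbb E\|X_1\|^2\le C\Omega^2$, we obtain

$$n\mathbb E\|X_1\|^4\le C\sigma^4\Gamma n^{-(1+\alpha)/2}. \tag{16}$$

Next, let $h$ be a unit vector in $L^2(Q)$, extended by zero outside $Q$. For fixed $x$, regard $\langle X_1,h\rangle$ as a function of $w$. Its Fourier transform is

$$|Q|^{-1}\,\mathcal F\psi_x(\omega)\,\mathcal Fh(\omega x).$$

Since $x$ is bounded, $|\mathcal F\psi_x(\omega)|\le C\min\{1,\delta|\omega|\}^r|\mathcal F\varphi_0(\omega)|$. Since its density is bounded, Plancherel's theorem in $\mathbb R^d$ gives

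$$\mathbb E|\mathcal Fh(\omega x)|^2\le C|Q||\omega|^{-d}.$$

Using the boundedness of $f$ and Plancherel's theorem in $w$, we find

$$\mathbb E\langle X_1,h\rangle^2\le\frac C{|Q|}\int\min\{1,\delta|\omega|\}^{2r}|\omega|^{-d}|\mathcal F\varphi_0(\omega)|^2d\omega\le C(\delta/R)^d\delta^{2s'}.$$

The last step uses $\min\{1,u\}^{2r}\le u^{d+2s'}$ and $\varphi_0\in H^{s'}$. Applying this bound conditionally on $X_2$ gives

$$n^2\mathbb E\langle X_1,X_2\rangle^2\le C\sigma^4\Gamma(\delta/R)^d. \tag{17}$$

By Lemma A4, (13), (16), and (17),

$$\mathbb E\max_{h\in\mathcal H}\langle h,D\rangle=o(\sigma), \tag{18}$$

uniformly over sets $\mathcal H$ of at most $2^{\lfloor N^\mu\rfloor}$ unit vectors.

*Step 4) Derive the contradiction.* Let $e_1$ be the first coordinate vector, and put

$$\widehat D(\theta)=\sum_{j=0}^r(-1)^j\binom rj\big(\widehat S-nF^{(1)}\big)(\theta+j\delta e_1),$$

where $F^{(1)}$ is the first coordinate of $F$.

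Let $\theta$ be uniform on $Q$ and independent of everything else. By (12), the density of each point $\theta+j\delta e_1$ is at most $2^d$ times that of $\Theta$. Hence replacing $\widehat S$ by $S_A^{(1)}$ changes $\widehat D(\theta)$ by $O_{\mathbb P}(N^\eta)$.

After this replacement, the contribution of $\varphi_0$ is $D(\theta)$. The contribution of $\varphi_1$ is a centered sum with variance $O(n\delta^{2r})$. Therefore $\widehat D(\theta)-D(\theta)=o_{\mathbb P}(\sigma)$.

Pointwise,

$$D\operatorname{sgn}\widehat D\ge|D|-2|D|\,\mathbb I_{\{|D|\le|\widehat D-D|\}}.$$

The last term has expectation $o(\sigma)$, because it is $o_{\mathbb P}(\sigma)$ and $D/\sigma$ is bounded in $L^2$. By (15), $\mathbb E\langle\operatorname{sgn}\widehat D,D\rangle\ge c\sigma$ for large $N$.

Conditionally on $W$, however, $\operatorname{sgn}\widehat D$ ranges over at most $2^{\lfloor N^\mu\rfloor}$ unit vectors, and the law of $D$ is unchanged. This contradicts (18). ∎

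## Appendix D. Proof of Theorem 2

We choose $a>1/2$ and $0<\mu'<\mu$ as follows.

- If $s=\infty$, both are arbitrary.
- If $s<\infty$ and $\mu>(1+\alpha)/2$, then $a$ is arbitrary and $\mu'>(1+\alpha)/2$.
- Otherwise, $a<a_\alpha(\mu)$ is arbitrary, and $\mu'$ satisfies $a<a_\alpha(\mu')$.

In every case $a$ is admissible. Run Algorithm 1 with $m=\lceil N^{\mu'}\rceil$ and a sufficiently large fixed $r$. In the first two cases all batches are early. It suffices to prove that, with probability tending to one, the algorithm uses $\widetilde O(m)$ bits and has error $\widetilde O(N^{-a})$. All the estimates below are uniform in $\|\theta^*\|\le1$.

*Step 1) The cubes are correctly placed.* Apply Chebyshev's inequality to $\sum x_kw_{k+1}$ and to $\sum x_kx_k^T$. The least squares estimate at time $n$ is then within $n^{-1/2}\log N$ of $\theta^*$, except with probability $O((\log N)^{-2}+1/n)$. This remains true when the running sums are rounded to a sufficiently high polynomial precision.

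There are $O(\log N)$ batches, so all the centers satisfy this bound with probability tending to one. We analyze each batch conditionally on its past, assuming the bound for its center.

Let $S$ be the score of all $N$ observations. We have $S(\theta^*)=O_{\mathbb P}(\sqrt N)$. Lemmas A2 and A3, translated by $\theta^*$, give $\widehat\theta_N-\theta^*=O_{\mathbb P}(N^{-1/2})$. Thus, with probability tending to one, a grid point $\theta^\circ$ nearest to $\widehat\theta_N$ lies in every $Q_n$. By (8), $\|S(\theta^\circ)\|\le C\tau$.

*Step 2) Early batches.* The projection $\Pi$ reproduces polynomials of degree less than $r$. By scaling, its operator norm in the supremum norm depends only on $r$ and $d$. Its error is therefore at most a constant times the best uniform polynomial approximation error.

If $K=\emptyset$, there are no shared copies. Otherwise, by C($\alpha$) and the boundedness of $f$, their expected number is at most $CnR_n^{1-\alpha}=\widetilde O(m)$.

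For every other observation, the residual stays at distance at least $bR_n$ from $K$ throughout $Q_n$. With probability tending to one, all the noises are $O(\log N)$. Taylor's theorem then gives, on every cell,

$$\|g_k-\Pi g_k\|=\widetilde O\big((\delta_n/R_n)^r\big)=\widetilde O(m^{-r/d})\le\tau/N,$$

provided that $r$ is large enough. No further observations are stored, and the error contributed by the batch is at most $\tau$.

*Step 3) The remaining batches.* Here $s<\infty$ and $m^{2/(1+\alpha)}<n<N$. Fix a cell with center $\theta_c$. Put $Y_k=g_k-\Pi g_k$, and let $Y_k^*$ be the supremum of $\|Y_k\|$ on the cell. Then

$$Y_k^*\le C\,o_{b\delta_n}(y_{k+1}-\theta_c^Tx_k)+C\delta_n^r(1+|w_{k+1}|)^C.$$

Take $r>s$. By Lemma A1 and the boundedness of $f$, for every $s'<s$,

$$n\mathbb E(Y_k^*)^2\le Cn\delta_n^{2s'}=\widetilde O\big(n^{1-s'}m^{-2s'/d}\big).$$

At $s'=s$, the maximum of $n^{1-s'}m^{-2s'/d}$ over the present range of $n$ is $O(N^{2-2a_\alpha(\mu')})$. Since $a<a_\alpha(\mu')$, taking $s'$ close to $s$ gives

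$$n\mathbb E(Y_k^*)^2\le\tau^2 \tag{19}$$

for large $N$. By Markov's inequality, the expected number of observations stored for this cell is at most $1$.

At a grid point $\theta$ in the cell, the error from the batch is

$$\sum_kY_k(\theta)\,\mathbb I_{\{Y_k^*\le\tau\}}.$$

Since $\mathbb Eg_k=F(\cdot-\theta^*)$ is smooth, $\|\mathbb EY_k(\theta)\|\le C\delta_n^r$. For large $r$, the mean of the error therefore has norm at most

$$Cn\delta_n^r+n\mathbb E(Y_k^*)^2/\tau\le2\tau.$$

The summands are conditionally independent and bounded by $\tau$. By (19), their total variance is at most $\tau^2$. Bernstein's inequality and a union bound over the polynomially many grid points show that the error is $O(\tau\log N)$ at all of them, in all batches, with probability tending to one.

*Step 4) Memory, rounding, and output.* Each batch has $O(m)$ polynomial coefficients. By Steps 2 and 3 and Markov's inequality, the total number of stored observations is $\widetilde O(m)$ with probability tending to one.

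Express each polynomial in coordinates scaled to its cell. All stored numbers are then polynomially bounded with probability tending to one. Round them to multiples of $N^{-p}$, where $p$ is a large constant. Rounding the polynomials after every update causes a total error $O(N^{1-p})$.

At a fixed grid point in $B(2)$, rounding an observation changes its residual by $O(N^{-p})$. By monotonicity and (7), the expected change in $g_k$ is $O(N^{-p})$. Sum this over all observations and all such grid points. For large $p$, Markov's inequality shows that the total is at most $\tau$ with probability tending to one.

The algorithm therefore uses $\widetilde O(m)$ bits, and $\|\widetilde S-S\|=\widetilde O(\tau)$ at every candidate output. Comparison with $\theta^\circ$ gives $\|S(T_N)\|=\widetilde O(\tau)$. Finally, (8) gives $\|T_N-\widehat\theta_N\|=\widetilde O(N^{-a})$. ∎

## Appendix E. Proof of Proposition 1

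We take $\varphi(t)=t+\varepsilon\psi(t)$ and $\Phi(t)=\int_0^t\varphi$, where $\psi$ is supported in $[1,2]$. In both constructions below, the series defining $\psi$ converges in $C^j$ for every integer $j<\beta$. For small $\varepsilon>0$, the loss is therefore strongly convex and $\varphi$ is Lipschitz. Assumption A1) holds with $\varphi_0=\varepsilon\psi$.

Fix $r>\beta+1$. It remains to compute $s$ and verify B($\alpha$) and C($\alpha$). Theorems 1 and 2 then give the values of $a^*$.

*Case $\alpha=1$.* Let $\zeta$ be a nonzero, nonnegative $C^\infty$ function supported in $[1,2]$, and put

$$\psi(t)=\zeta(t)\sum_{j\ge0}2^{-j\beta}\sin(2^jt).$$

The triangle inequality gives $\psi\in H^u$ for $u<\beta$. Since $\mathcal F\zeta$ decays rapidly, for all large $j$ we have $|\mathcal F\psi|\ge c2^{-j\beta}$ on an interval of fixed length about $2^j$. Hence $s=\beta$.

Approximate the terms with $2^j\delta\le1$ by their Taylor polynomials and the other terms by zero. This gives $o_\delta\le C\delta^\beta$, which proves B(1). Condition C(1) is automatic.

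*Case $0<\alpha<1$.* Put $q=2^{-1/\alpha}$. Let $K\subset[1,2]$ be the Cantor set obtained by keeping, at each stage, the two end intervals of relative length $q$. Generation $j\ge0$ has $2^j$ gaps, each of length $(1-2q)q^j$. Counting construction intervals gives, for every interval $J$ and every $u>0$,

$$|\{t\in J:\operatorname{dist}(t,K)\le u\}|\le C|J|^\alpha u^{1-\alpha}. \tag{20}$$

For $u\ge|J|$ this bound is trivial.

Fix a nonzero $C^\infty$ bump. In the middle half of each gap of generation $j$, place a rescaled copy of height $q^{j\beta}$. Let $\psi_j$ be the sum of these copies, and put $\psi=\sum_j\psi_j$.

Outside $K$, the $i$th derivative of $\psi$ is bounded by $C_i\operatorname{dist}(t,K)^{\beta-i}$. Together with (20), this proves C($\alpha$). Approximating by zero near $K$ and by Taylor polynomials elsewhere, we also get

$$o_\delta(t)\le C\delta^\beta\big(1+\operatorname{dist}(t,K)/\delta\big)^{\beta-r}.$$

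Put $s_0=\beta+(1-\alpha)/2$. Summing over dyadic ranges of the distance to $K$ and using (20) gives

$$\int_Jo_\delta^2\le C\delta^{2s_0}|J|^\alpha.$$

Thus B($\alpha$) follows once we show that $s=s_0$.

The $i$th derivative of $\psi_j$ has $L^2$ norm $O(q^{j(s_0-i)})$. By interpolation, $\|\psi_j\|_{H^u}\le Cq^{j(s_0-u)}$ for $u\ge0$. Hence $s\ge s_0$.

Conversely, let $\delta=q^j$ and let $t$ lie in a gap of generation $j$. The interval $[t-\delta,t+\delta]$ contains the whole gap. The bump is not a polynomial there, so scaling gives $o_\delta(t)\ge c\delta^\beta$. Therefore

$$\int o_\delta^2\ge c\,2^jq^jq^{2j\beta}=c\,\delta^{2s_0}.$$

By Lemma A1, this excludes $s>s_0$. ∎
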